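# Order-insensitive sketches over sliding windows might as well be samples

Claude

*Autonomous unpublished manuscript*

**Abstract** A sketch of an asynchronous stream is *order-insensitive* if, once its random seed is fixed, its answers do not depend on the order of arrival. We show that over sliding timestamp windows this property forces a normal form, for every aggregate of a multiset of values. Suppose that an aggregate of values in $[n]$ has an order-insensitive window sketch that uses $s$ bits in the worst case and accepts timestamps of $C\log^3 n$ bits, for an absolute constant $C$. Then, for streams of at most $n$ elements with timestamps in $[n]$, it has a sketch that is a subset of the stream, of expected size $O(s^2\log^2 n)$. The failure probability grows by at most $1/n$. The new sketch ignores duplicates and merges losslessly, even for overlapping streams. The transformation is non-uniform: shared random tables and computation are not charged. We also determine the cost of approximate order-insensitivity for window counting with relative error $\epsilon$ and failure probability $1/10$. If two arrival orders may disagree with probability $\rho$, and the timestamp range $W$ is at least $\epsilon^{-C}$, the optimal space is $1/(\epsilon\max\{\epsilon,\rho\})$ up to factors polylogarithmic in $W$.

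**Keywords** Data streams · Asynchronous streams · Sliding window · Sampling · Duplicate-insensitive sketches · Lower bounds

## 1 Introduction

Two aggregators that receive the same observations over a network will rarely receive them in the same order. If they are replicas, or if their answers trigger alarms, we want them to agree anyway. A network may also deliver an observation twice, and we want this to have no effect either.

For aggregates of a whole stream, the first demand is much weaker than the second. A counter is indifferent to order, as is every linear sketch, but it is not indifferent to duplicates.

**Asynchronous streams.** Xu, Tirthapura and Busch [19] introduced the problem of aggregating the recent elements of a stream whose timestamps arrive out of order. Their sketches for the sum and the median are random samples. They are *lossless*: the sketch of a union can be computed exactly from the sketches of its parts, and it does not depend on the arrival order. Later window sketches use less space [5, 7] or handle more aggregates [18], but their answers can depend on the order.

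Was sampling a necessary choice? An order-insensitive window sketch could use counters, hashing, or any arithmetic on timestamps. We show that, in the regime of polylogarithmic space, these devices bring no aggregate within reach that a suitable sample cannot handle.

**Model.** An *element* is a pair $(v,t)$ with value $v\in[n]=\{1,\dots,n\}$ and timestamp $t\in[W]$. A query names a threshold $\tau$, and its *window* consists of the received elements with $t\ge\tau$. This is the model of [19] with the clock held at $W$. A stream is *valid* if its timestamps are distinct. We require guarantees only on valid streams, which weakens the hypotheses of our results.

An *aggregate* assigns to each multiset of values a nonempty set of acceptable answers. This covers exact, approximate, search and promise problems.

**Definition 1** An *$s$-bit window sketch* draws a random seed, which is not charged as space. The seed determines an automaton with at most $2^s$ states that reads elements, and an answer for each state and threshold.

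- The sketch has *failure probability* $\delta$ if, for each valid stream and threshold, its answer is acceptable for the window with probability at least $1-\delta$.
- It has *order sensitivity* $\rho$ if, for any two orderings of a valid stream and any threshold, the two answers under the same seed differ with probability at most $\rho$.
- It is *order-insensitive* if $\rho=0$.

Only the answers are constrained. The state may depend on the order, and no union operation is assumed. The sketches of [19] are order-insensitive when the coins of each element are derived from the seed and its timestamp.

### 1.1 Contributions

#### 1.1.1 A normal form for every aggregate

Let $\mathcal U=[n]\times[n]$ be the set of elements with timestamps in $[n]$. A *closure operator* is a map $\mathrm{cl}$ on subsets of $\mathcal U$ that is monotone and idempotent and satisfies $A\subseteq\mathrm{cl}(A)$. One may read $e\in\mathrm{cl}(A)$ as "$A$ makes $e$ redundant".

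**Definition 2** A *filter* is a random pair $(\mathrm{cl},\mathrm{Dec})$ consisting of a closure operator and a map from subsets of $\mathcal U$ to answers.

- It has *failure probability* $\delta$ if, for every $A\subseteq\mathcal U$ with $|A|\le n$, the answer $\mathrm{Dec}(\mathrm{cl}(A))$ is acceptable for the values of $A$ with probability at least $1-\delta$.
- It has *length* $h$ if, for every sequence $e_1,\dots,e_N$ in $\mathcal U$ with $N\le n$,
$$E\,\bigl|\{i: e_i\notin \mathrm{cl}(\{e_1,\dots,e_{i-1}\})\}\bigr|\le h .$$

A filter gives a window sketch by one rule: *keep an element if and only if it is outside the closure of the newer elements.*

For example, give each element a geometrically distributed level. Let $\ell(A)$ be the least $\ell$ such that at most $\alpha$ elements of $A$ have level at least $\ell$. Let $\mathrm{cl}(A)$ consist of $A$ and all elements of level below $\ell(A)$. The rule then keeps the $\alpha+1$ newest elements at each sampling rate, which is essentially the median sketch of [19].

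Our main result is Theorem 1. It turns any $s$-bit order-insensitive window sketch with $\log W\ge C\log^3 n$ into a filter with these guarantees.

- The length is $O(s^2\log^2 n)$.
- The failure probability increases by at most $1/n$.

Thus space polylogarithmic in $n$ and $W$ implies a sample of size polylogarithmic in $n$. There are two qualifications. The size bound holds in expectation for each fixed input, whereas $s$ is a worst-case bound. Also, the filter is shared randomness, and we do not bound the resources needed to describe or evaluate it.

Both hypotheses, windows and order-insensitivity, are needed. The second frequency moment has small sketches under either one alone, but it has no short filter (Sect. 2.5).

#### 1.1.2 Counting

Xu et al. asked about the factor $1/\epsilon$ between their upper bound and the lower bound of Datar et al. [9]. Theorem 2 shows that, for counting, these are the two ends of a trade-off. For failure probability $1/10$ and $W\ge\epsilon^{-C}$, the optimal space at order sensitivity $\rho$ is
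$$\frac1{\epsilon\max\{\epsilon,\rho\}}$$
bits, up to a factor $O(\log^3W)$.

#### 1.1.3 Union of sketches

The sample kept by a filter merges losslessly even when the streams overlap (Sect. 4). Hence, under the conditions of Theorem 1, insensitivity to order implies insensitivity to duplicates.

### 1.2 Related work

Busch and Tirthapura [5] and Cormode, Korn and Tirthapura [7] count over asynchronous windows in space linear in $1/\epsilon$. This problem is relative-error rank estimation on timestamps, as Blank et al. [3] point out for the related expiration model. Gribelyuk et al. [13] and Domes and Veselý [10] give nearly optimal rank sketches. None of these guarantees order-insensitivity.

Nath et al. [16] introduced order- and duplicate-insensitive synopses. Cormode, Tirthapura and Xu [8] constructed duplicate-insensitive sketches for particular time-decayed aggregates. Selecting elements from newest to oldest is an established design method for windows [2, 4]. Theorem 1 is a converse to these constructions.

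Li, Nguyen and Woodruff [15], building on Ganguly [12], showed that turnstile algorithms can be replaced, non-uniformly, by linear sketches. Their theorem is the model for ours, and our title echoes theirs. Feldman et al. [11] showed that streaming algorithms for symmetric total functions can be made mergeable over disjoint inputs. That result does not give duplicate-insensitivity, which in general is unattainable without windows.

Closest in technique is the work of Cohen, Nelson, Sarlós, Singhal and Stemmer [6]. They add a random base set to the input of a union-composable or linear sketch, with noise in the linear case. The sketch is then essentially determined by a small pool of keys. Our masking lemmas have a similar purpose. However, we assume neither algebraic structure, and we cannot add a base set to the window, since this changes a general aggregate.

Lemma 2 is a chain-rule argument of the kind used for augmented indexing. Lemma 4 is in the spirit of the zero-two law of Ornstein and Sucheston [17]. The potential in Lemma 8 is of the entropy type familiar from regularity arguments.

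## 2 From sketches to filters

Fix an $s$-bit window sketch, with $s$ a positive integer. We write $+$ for the union of multisets and $\|\cdot-\cdot\|$ for total variation distance. Logarithms are binary unless written $\ln$.

For a fixed seed and threshold, let $S(A)$ be the state after reading the multiset $A$ in sorted order, and let $\mathrm{Ans}(A)$ be the resulting answer. These are defined even if $A$ is invalid. There are finitely many valid streams. So, for an order-insensitive sketch, we may discard a null set of seeds and assume that all orderings of a valid stream always give the same answers.

### 2.1 Intuition

A small state cannot reveal the presence of many elements. In a random stream, a typical element is therefore partly hidden by the randomness of the older elements, even from an observer who knows the newer ones. We say that the newer elements *mask* it.

Order-insensitivity turns partial hiding into almost perfect hiding. Insert many independent copies of the older elements. Any one copy could have been read together with the masked element, and the answer cannot reveal which. If the copies lie outside the window, they do not affect the aggregate.

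This requires the window to begin close to the masked element, with the masking elements spread out on the newer side. All elements of the window must come from the input. We therefore give the input new timestamps at many nested scales around the start of the window. The few elements placed at coarse scales mask the more numerous elements placed at finer scales.

One difficulty remains. The length of a filter refers to an arbitrary sequence, in which an element may be masked only by its predecessors. At a given scale this can fail badly. We show that it fails only when the unmasked positions are unevenly distributed, and that an entropy potential then drops as we pass to the next scale.

### 2.2 Formal description of the filter

If $s>n$, or if $n$ is below an absolute constant, the identity closure already proves Theorem 1. So assume that $s\le n$ and that $n$ is large. Set
$$m=1024s,\qquad \lambda=2+\ln n,\qquad \beta=\frac1{4\lambda},\qquad d=\Bigl\lceil\frac{\ln n}{\ln(1+\beta)}\Bigr\rceil,$$
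$$\Lambda=n^{36},\qquad \Delta=n^{84},\qquad q_\ell=(1+\beta)^{\ell-d-1}\quad(1\le \ell\le d+1).$$
Then $d=O(\log^2n)$, $q_1\le1/n$ and $q_{d+1}=1$. Also $m\le n^2$ and $d\le n$. We need $W\ge m^d\Delta$, which follows from $\log W\ge C\log^3n$.

**Procedure** *FilterInit()*

1. Draw the seed of the given sketch.
2. Let $J_1$ be the newest $m^d\Delta$ timestamps of $[W]$. For $\ell=1,\dots,d$, cut $J_\ell$ into $m$ equal intervals, called *slots* and numbered from newest to oldest. Choose $j_\ell\in[m]$ uniformly, and let $J_{\ell+1}$ be slot $j_\ell$. The slots $j<j_\ell$ are the *new slots* of level $\ell$, and the slots $j>j_\ell$ are its *old slots*. Put $\tau^*=\min J_{d+1}$.
3. Independently for each $e=(v,t)\in\mathcal U$ and each $\ell\le d+1$, with probability $q_\ell$ let $e$ *propose* a uniform timestamp in $J_\ell$. *Place* $e$ at the first level at which it proposes a timestamp in a new slot, or at level $d+1$ if there is none. Put $\pi(e)=(v,t')$, where $t'$ is its proposal at that level.
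4. In each old slot of each level, independently generate a Poisson number of elements, with mean $\Lambda$. Their values in $[n]$ and their timestamps in the slot are independent and uniform. Let $Z$ be the multiset of all these elements.

Throughout this section the given sketch is queried at $\tau^*$. All of $\pi(\mathcal U)$ lies in that window, and all of $Z$ lies outside it.

Let $\omega$ be the outcome of Steps 1–3. For $A\subseteq\mathcal U$, let $F(A)$ be the conditional law of $\mathrm{Ans}(\pi(A)+Z)$ given $\omega$.

**Definition 3** A set $A$ *covers* $e$ if $\|F(B\cup\{e\})-F(B)\|\le n^{-4}$ for every $B$ with $A\subseteq B\subseteq\mathcal U$. A set is *closed* if it contains every element that it covers. Let $\mathrm{cl}(A)$ be the smallest closed superset of $A$, and let $\mathrm{Dec}(B)=\mathrm{Ans}(\pi(B)+Z)$.

If $A$ covers $e$, so does every superset of $A$. Intersections of closed sets are therefore closed, and $\mathrm{cl}$ is a closure operator. It depends only on $\omega$.

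### 2.3 Correctness proof

Let $T$ be the number of proposals plus the size of $Z$. There are at most $n^4$ proposals. Given the $j_\ell$, the size of $Z$ is Poisson with mean at most $dm\Lambda\le n^{39}$. Hence $E[T^2]\le2n^{78}$.

Given the slots and the number of timestamps drawn in each interval, these timestamps are independent, and each is uniform on at least $\Delta$ choices. Thus
$$\Pr[\pi(\mathcal U)+Z\text{ is invalid}]\le \frac{E[T^2]}{2\Delta}\le n^{-6}.\tag{1}$$

**Lemma 1** *If the sketch has failure probability $\delta$, the filter has failure probability at most $\delta+1/n$.*

*Proof* Fix $A$. The stream $\pi(A)+Z$ and the threshold $\tau^*$ are independent of the seed, and the window has exactly the values of $A$. By (1), $\mathrm{Dec}(A)$ is unacceptable with probability at most $\delta+n^{-6}$.

Given $\omega$, we reach $\mathrm{cl}(A)$ from $A$ by repeatedly adding an element that the current set covers. There are at most $n^2$ steps, so $\|F(\mathrm{cl}(A))-F(A)\|\le n^{-2}$. The total is at most $\delta+n^{-6}+n^{-2}$. ∎

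### 2.4 Complexity

It remains to bound the length. Lemmas 2–4 hold for any fixed seed and threshold, and they do not assume order-insensitivity. Put $\theta=1/32$.

**Definition 4** Let $b$ be a multiset, $a$ an element, and $\mathcal D$ a distribution on multisets. Let $P_a$ and $P_\emptyset$ be the laws of $S(b+a+u)$ and $S(b+u)$ for $u\sim\mathcal D$. The pair $(b,\mathcal D)$ *masks* $a$ if
$$\sum_\sigma\min\{P_a(\sigma),P_\emptyset(\sigma)\}\ge\theta .$$

**Lemma 2** *Let $X_1,\dots,X_L$ be independent. Suppose each is empty with probability at least $1-\theta$ and is otherwise a single element. Let $X_{<j}=X_1+\dots+X_{j-1}$, and let $\mathcal D_j$ be the law of $X_{j+1}+\dots+X_L$. The expected number of $j$ for which $X_j$ is nonempty and is not masked by $(X_{<j},\mathcal D_j)$ is at most $s/2$.*

*Proof* Let $S=S(X_1+\dots+X_L)$. By the chain rule,
$$s\ge\sum_j I(X_j;S\mid X_1,\dots,X_{j-1}).$$
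Fix $j$ and the earlier variables, and let $\bar P$ be the conditional law of $S$. The conditional information is at least $\sum_a\Pr[X_j=a]\,\mathrm{KL}(P_a\|\bar P)$.

Suppose $a$ is not masked, and let $G=\{\sigma:P_a(\sigma)>P_\emptyset(\sigma)\}$. Then $P_\emptyset(G)+1-P_a(G)<\theta$. Hence $P_a(G)\ge1-\theta$ and $\bar P(G)\le2\theta$. Data processing gives
$$\mathrm{KL}(P_a\|\bar P)\ge(1-\theta)\log\frac1{2\theta}-1\ge2 .$$
Summing over $a$ and $j$ and averaging proves the lemma. ∎

**Lemma 3** *Let $\mu,\mu'$ be probability distributions with $\mu'\le c\mu$. Take $k$ independent samples from $\mu$, and replace a uniformly chosen one by an independent sample from $\mu'$. The joint law changes by at most $\frac12\sqrt{(c-1)/k}$.*

*Proof* Put $g=\mu'/\mu$. The likelihood ratio at $(u_1,\dots,u_k)$ is $\frac1k\sum_l g(u_l)$. Under $\mu^k$ it has mean 1 and variance at most $(c-1)/k$. Apply Cauchy–Schwarz. ∎

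For the next lemma, fix $a$, $b$, $\mathcal D$ and a further multiset $z$. Put $c_0=b$ and $c_1=b+a$. Let $Y=u_1+\dots+u_k$ with independent $u_i\sim\mathcal D$, and let $l$ be uniform in $[k]$.

The *split run* for $c_i$ reads $c_i+u_l$ in sorted order, and then reads $z+\sum_{l'\ne l}u_{l'}$ in sorted order. Let $\gamma_i$ be the probability that its answer differs from $\mathrm{Ans}(c_i+z+Y)$.

**Lemma 4** *If $(b,\mathcal D)$ masks $a$, the laws of $\mathrm{Ans}(b+a+z+Y)$ and $\mathrm{Ans}(b+z+Y)$ are within distance $\sqrt{32/k}+32(\gamma_0+\gamma_1)$.*

*Proof* Let $Q$ be $\min\{P_a,P_\emptyset\}$ normalized to have mass 1. Define
$$\mathcal D^0(u)=\mathcal D(u)\frac{Q(S(c_0+u))}{P_\emptyset(S(c_0+u))},\qquad \mathcal D^1(u)=\mathcal D(u)\frac{Q(S(c_1+u))}{P_a(S(c_1+u))}.$$
Each $\mathcal D^i$ is a probability distribution bounded by $32\mathcal D$. Under $\mathcal D^i$, the state $S(c_i+u)$ has law $Q$.

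In experiment $i$, perform the split run for $c_i$, but draw $u_l$ from $\mathcal D^i$. The state after the first part has law $Q$. The second part is independent of this state and has the same law in both experiments. So the two experiments have the same answer distribution.

In experiment $i$, the law of $(l,u_1,\dots,u_k)$ is at most 32 times its original law. The answer therefore differs from $\mathrm{Ans}(c_i+z+Y)$ with probability at most $32\gamma_i$. By Lemma 3, restoring the original law of $Y$ costs at most $\frac12\sqrt{32/k}$. Add the costs for $i=0,1$. ∎

We now return to the filter and assume that the sketch is order-insensitive. Call $\omega$ *good* if $\Pr[\pi(\mathcal U)+Z\text{ is invalid}\mid\omega]\le n^{-5}$. By (1) and Markov's inequality, $\omega$ is good with probability at least $1-1/n$.

**Definition 5** A distribution is *admissible at level $\ell$* if it is the law of a sum of independent terms, one for each old slot $I$ of that level, of the following kind. The term for $I$ is empty or is a single element with timestamp in $I$, and it equals any given element with probability at most $n/|I|$.

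**Lemma 5** *Suppose that $\omega$ is good, $b\subseteq\pi(A)$, $\mathcal D$ is admissible at some level, and $(b,\mathcal D)$ masks $\pi(e)$. Then $A$ covers $e$.*

*Proof* We first show that $Z$ absorbs samples from $\mathcal D$. The multiplicities $Z(a)$ are independent Poisson variables, with mean $\nu=\Lambda/(n|I|)$ for elements in an old slot $I$.

Let $X$ be an independent term for $I$, and put $\mu(a)=\Pr[X=a]$. The likelihood ratio of $Z+X$ with respect to $Z$ is
$$1+\sum_a\mu(a)\bigl(Z(a)/\nu-1\bigr).$$
Its variance is $\sum_a\mu(a)^2/\nu\le n^2/\Lambda$. So adding $X$ changes the law of $Z$ by at most $n/\sqrt\Lambda$.

Let $Y$ be the sum of $k=n^{10}$ independent samples from $\mathcal D$. By the triangle inequality, the laws of $Z+Y$ and $Z$ are within $kmn/\sqrt\Lambda\le n^{-5}$. In particular, $\pi(\mathcal U)+Z+Y$ is invalid with probability at most $2n^{-5}$.

Now let $B\supseteq A$. We may assume $e\notin B$. Apply Lemma 4 with $a=\pi(e)$ and $z=(\pi(B)\setminus b)+Z$, and average over $Z$. A split run can change the answer only on an invalid stream, so each $\gamma_i$ has mean at most $2n^{-5}$. Removing $Y$ from both sides gives
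$$\|F(B\cup\{e\})-F(B)\|\le(\sqrt{32}+128+2)\,n^{-5}\le n^{-4}.\qquad∎$$

Fix a sequence $e_1,\dots,e_N$ with $N\le n$ and values $v_1,\dots,v_N$. Repeated elements contribute nothing to the length, so assume that they are distinct. The *history before level $\ell$* consists of the seed and of the slot choices and proposals at earlier levels.

**Definition 6** A timestamp $t\in J_\ell$ is *open for $i$ at level $\ell$* if both of the following hold.

- The element $e_i$ was not placed at an earlier level.
- There is no $\ell'<\ell$ for which $(v_i,t)$ is masked by a pair $(b,\mathcal D)$ with $\mathcal D$ admissible at level $\ell'$ and
$$b\subseteq\{\pi(e_{i'}):i'<i,\ e_{i'}\text{ placed at level }\ell'\}.$$

Let $p_i^\ell$ be the fraction of $J_\ell$ that is open for $i$, and let $M_\ell=q_\ell\sum_ip_i^\ell$. These quantities are determined by the history before level $\ell$.

**Lemma 6** *The expected number of $i$ with $e_i\notin\mathrm{cl}(\{e_1,\dots,e_{i-1}\})$ is at most $1+\sum_{\ell=1}^{d+1}E[M_\ell]$.*

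*Proof* Outcomes that are not good contribute at most $N/n\le1$. Suppose $\omega$ is good and $e_i$ is outside the closure of its predecessors. By Lemma 5, it was placed at a timestamp that was open for $i$ at its level. Given the history, the probability that it proposes an open timestamp at level $\ell$ is $q_\ell p_i^\ell$. ∎

Fix $\ell\le d$ and condition on the history before level $\ell$. Write $q,p_i,M$ for $q_\ell,p_i^\ell,M_\ell$. Let $p_{ij}$ be the fraction of slot $j$ that is open for $i$, so that $p_i=\frac1m\sum_jp_{ij}$.

Let $p'_{ij}$ be the value that $p_i^{\ell+1}$ takes if $j_\ell=j$. It is a function of the proposals at level $\ell$, which are independent of $j_\ell$, and it satisfies $p'_{ij}\le p_{ij}$. Call the pair $(i,j)$ *regular* if $p_{ij}\le8p_i$.

**Lemma 7**
$$\frac qm\sum_{(i,j)\ \mathrm{regular}}E[p'_{ij}]\le1024s^2+\frac M2 .$$

*Proof* Give index $i$ the weight $qp_i\le1$. Cut $[N]$ greedily into consecutive blocks $B_1,\dots,B_g$ of weight at most $m/256$. Every block but the last has weight at least $m/512$, so $g\le1+512M/m$.

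A *cell* is a pair $(c,j)\in[g]\times[m]$. Its *candidates* are the pairs $(i,t)$ such that $i\in B_c$, the pair $(i,j)$ is regular, and $t$ lies in slot $j$ and is open for $i$. A candidate *fires* if $e_i$ proposes $t$ at level $\ell$, which has probability $q/|J_\ell|$. The expected number of firing candidates in the cell is at most
$$\frac qm\sum_{i\in B_c}8p_i\le\theta .$$

Select the firing candidate $(i,t)$ with the least $i$ and put $X_{c,j}=(v_i,t)$. If none fires, let $X_{c,j}$ be empty. Then $X_{c,j}$ is empty with probability at least $1-\theta$. Different elements propose independently, so each candidate is selected with probability at least $(1-\theta)q/|J_\ell|$.

Consider a *diagonal*, that is, the cells with a fixed value of $j-c$. Let $X_j$ be the variable of its cell in slot $j$, or empty if it has no such cell. These cells use different blocks, so $X_1,\dots,X_m$ are independent. Moreover, the selection in slot $j$ is independent of $X_{<j}$. Lemma 2 therefore gives
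$$(1-\theta)\frac q{|J_\ell|}\sum_{(c,j)}\ \sum_{(i,t)}\Pr\bigl[(X_{<j},\mathcal D_j)\text{ does not mask }(v_i,t)\bigr]\le\frac s2,\tag{2}$$
where the sums run over the cells of the diagonal and their candidates.

Take a candidate $(i,t)$ of a cell $(c,j)$ on this diagonal, and suppose that $j_\ell=j$. Each element of $X_{<j}$ is the proposal of some $e_{i'}$ in an earlier block, so $i'<i$. This proposal is open, so $e_{i'}$ has not been placed before. It lies in a new slot, so $e_{i'}$ is placed there now. Also, $\mathcal D_j$ is admissible at level $\ell$, because each of its terms equals a given element with probability at most $Nq/|J_\ell|$.

Consequently, if $(X_{<j},\mathcal D_j)$ masks $(v_i,t)$, then $t$ is not open for $i$ at level $\ell+1$. Each slot has $|J_\ell|/m$ timestamps. By (2), the diagonal contributes at most $s/(2(1-\theta))\le s$ to the sum in the lemma.

There are $m+g-1$ diagonals, so the sum is at most $s(m+512M/m)=1024s^2+M/2$. ∎

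The irregular pairs are paid for by entropy.

**Lemma 8** $\sum_{\ell=1}^{d+1}E[M_\ell]=O(s^2d)$.

*Proof* Let $\varphi(p)=p(2+\ln(1/p))$, with $\varphi(0)=0$, and let $\Psi_\ell=q_\ell\sum_i\varphi(p_i^\ell)$. On $(0,1]$ we have $\varphi'\ge1$. Treating $p\ge1/n$ and $p<1/n$ separately gives $p\le\varphi(p)\le\lambda(p+1/n)$. Hence
$$M_\ell\le\Psi_\ell\le\lambda(M_\ell+1).\tag{3}$$

Fix $\ell\le d$ and the history before it. Put $\chi(y)=y\ln y-y+1$. Then $\chi\ge0$, and $\chi(y)\ge y$ for $y\ge8$. If $p_i>0$,
$$\frac1m\sum_j\varphi(p_{ij})=\varphi(p_i)-\frac{p_i}m\sum_j\chi\Bigl(\frac{p_{ij}}{p_i}\Bigr)\le\varphi(p_i)-\frac1m\sum_{j:\,(i,j)\ \mathrm{irregular}}p_{ij}.$$
For irregular pairs use $\varphi(p'_{ij})\le\varphi(p_{ij})$. For regular pairs use $\varphi(p'_{ij})\le\varphi(p_{ij})-p_{ij}+p'_{ij}$. This yields
$$\frac1m\sum_j\varphi(p'_{ij})\le\varphi(p_i)-p_i+\frac1m\sum_{j:\,(i,j)\ \mathrm{regular}}p'_{ij},$$
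which also holds when $p_i=0$.

Multiply by $q_{\ell+1}=(1+\beta)q$, sum over $i$, and apply Lemma 7 and then (3):
$$E[\Psi_{\ell+1}\mid\text{history}]\le(1+\beta)\Bigl(\Psi_\ell-\frac{M_\ell}2+1024s^2\Bigr)\le\Psi_\ell-\frac{M_\ell}4+2049s^2 .$$
Finally, $\Psi_1=2q_1N\le2$ and $M_{d+1}\le\Psi_{d+1}$. Taking expectations and summing over $\ell\le d$ gives
$$\sum_{\ell=1}^{d+1}E[M_\ell]\le8+8196s^2d.\qquad∎$$

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $s\ge1$ and $\log W\ge C\log^3n$. Suppose an aggregate of values in $[n]$ has an order-insensitive $s$-bit window sketch for timestamps in $[W]$, with failure probability $\delta$. Then it has a filter on $[n]\times[n]$ of length at most $Cs^2\log^2n$ and failure probability at most $\delta+1/n$.*

*Proof* Combine Lemmas 1, 6 and 8 with $d=O(\log^2n)$. ∎

### 2.5 An application to frequency moments

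Theorem 1 reduces lower bounds for arbitrary order-insensitive automata to elementary arguments about closures. As an example, let $F_p$ be the sum of the $p$th powers of the multiplicities of the values.

**Corollary 1** *Fix $p>1$. A filter that approximates $F_p$ within a factor 2, with failure probability $0.4$, has length $\Omega(n^{1-1/p})$. Hence, for $\log W\ge C\log^3n$, an order-insensitive window sketch for this task with failure probability $1/3$ needs $\Omega(n^{(1-1/p)/2}/\log n)$ bits.*

*Proof* Let $n$ be large and let the filter have length $h$. Draw $N=\lfloor n/2\rfloor$ independent uniform elements of $\mathcal U$. For some fixed prefix length, a fresh uniform element lies outside the closure of the prefix $A$ with probability at most $h/N$.

Each multiplicity in $A$ is dominated by a binomial variable of mean at most 1. So, for a constant $c_p$, we have $F_p(A)\le c_pn$ with probability at least $0.9$.

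Put $y=\lfloor(4c_pn)^{1/p}\rfloor+1$. Obtain $A'$ from $A$ by adding $y$ elements that share one uniform value and have a uniform set of $y$ timestamps. Each added element is uniform in $\mathcal U$, so $\mathrm{cl}(A')\ne\mathrm{cl}(A)$ with probability at most $yh/N$.

With probability at least $0.9$ we have $F_p(A')>4F_p(A)$, and then no answer is acceptable for both sets. Thus $0.9-yh/N\le0.8$, which bounds $h$. The second claim follows from Theorem 1. ∎

The moment $F_2$ has a polylogarithmic order-insensitive sketch for whole streams [1]. It also has a polylogarithmic order-sensitive sketch for asynchronous windows [18]. So Theorem 1 becomes false if either hypothesis is dropped.

## 3 Trade-off between space and order sensitivity

We now consider counting the elements in the window with relative error $\epsilon\le1/10$ and failure probability $1/10$. All values are 1, so an element is just a timestamp. For $0\le\rho\le1$ put
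$$\alpha=\frac1{\epsilon\max\{\epsilon,\rho\}}.$$

### 3.1 Formal description of the algorithm

The upper bound combines known tools. If $\rho\le\epsilon$, use the sketch of [19], which is order-insensitive and takes $O(\epsilon^{-2}\log^2W)$ bits.

Otherwise use the deterministic sketch of [5], which counts with relative error $\epsilon'$ in $O(\log^3W/\epsilon')$ bits. Take $\epsilon'=\epsilon\rho/6$ and apply shared random rounding, as in [14]. The seed is a uniform $\xi\in[0,1)$, and the natural logarithm of a nonzero estimate is rounded down to the grid $\frac\epsilon2(\mathbb Z+\xi)$. The relative error remains at most $\epsilon$.

The logarithms of the estimates for two arrival orders differ by at most $3\epsilon'$. A grid point separates them with probability at most $6\epsilon'/\epsilon=\rho$.

### 3.2 Complexity

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/10$, $0\le\rho\le1$ and $W\ge\epsilon^{-C}$. Window counting with relative error $\epsilon$, failure probability $1/10$ and order sensitivity $\rho$ requires $\Omega(\alpha)$ bits, and $O(\alpha\log^3W)$ bits suffice.*

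*Proof* It remains to prove the lower bound. Put $N=\lfloor\alpha/10^4\rfloor$.

*Case I: $\epsilon N<1$.* Then $\alpha=O(1/\epsilon)$. Insert a uniform subset of $\lfloor1/(3\epsilon)\rfloor$ consecutive timestamps. Rounding a correct answer to the nearest integer gives the exact count. Two queries therefore recover any membership bit with probability at least $0.8$, and Fano's inequality gives $s=\Omega(1/\epsilon)$.

*Case II: $\epsilon N\ge1$.* Put $D=\lceil5\epsilon N\rceil$, so that $D\le6\epsilon N\le N$, and put $k=10^6N^2$. Take $N$ slots of $\Delta$ timestamps each, numbered from newest to oldest. Here $\Delta$ is chosen, polynomial in $N$, so that
$$\kappa=((k+3)N)^2/\Delta\quad\text{satisfies}\quad(128N+2)\kappa\le0.01 .$$
Since $N\le\epsilon^{-2}$, the slots fit in $[W]$.

Let $X_j$ be a uniform timestamp of slot $j$ with probability $\theta$, and empty otherwise, independently for each $j$. By Lemma 2 there is a fixed $j$ with the following property. If $b=X_{<j}$, and $p$ is the fraction of slot $j$ not masked by $(b,\mathcal D_j)$, then
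$$E[p]\le16s/N,\tag{4}$$
where the expectation is over $b$ and the seed.

Query at the oldest timestamp of slot $j$. Let $Y$ be the sum of $k$ independent samples from $\mathcal D_j$; it lies outside the window. For $N\le i\le N+D$, let $x_i$ consist of $i$ independent uniform timestamps of slot $j$. Let $G_i$ be the law of $\mathrm{Ans}(b+x_i+Y)$ given $b$ and the seed.

Each stream $b+x_i+Y$ has at most $(k+3)N$ elements, so it is invalid with probability at most $\kappa$. Since $|b|\le N$, no answer is acceptable for both of the counts $|b|+N$ and $|b|+N+D$. Hence
$$E\|G_N-G_{N+D}\|\ge0.8-2\kappa.\tag{5}$$

Fix $b$ and a seed with $p\le1/2$, and fix $i<N+D$. Let $a$ be a uniform masked timestamp of slot $j$. By Lemma 3 with $c=1/(1-p)$, the laws of the multisets $x_i+a$ and $x_{i+1}$ are within $\sqrt{p/N}$.

Apply Lemma 4 with $z=x_i$, and average over $a$ and $x_i$. The law of $a$ is at most twice the uniform law on the slot, so
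$$\|G_{i+1}-G_i\|\le\sqrt{p/N}+\sqrt{32/k}+64\Gamma_i .$$
Here $\Gamma_i$ is the mean of $\gamma_0+\gamma_1$ when $a$ is uniform on the *whole* slot.

With this choice of $a$, the streams and orderings that define $\gamma_0$ and $\gamma_1$ are independent of the seed. Order sensitivity therefore gives $E[\Gamma_i]\le2(\rho+\kappa)$.

Sum over $i$. Use (4) to bound both $\Pr[p>1/2]$ and $E[\sqrt p]$, and compare with (5):
$$0.8-2\kappa\le\frac{32s}N+D\Bigl(\frac{4\sqrt s}N+\sqrt{32/k}+128\rho+128\kappa\Bigr).$$
We have $128D\rho\le768\epsilon N\rho\le0.08$ and $D\sqrt{32/k}\le0.01$. Consequently
$$\frac{32s}N+24\epsilon\sqrt s\ge0.7,$$
and $s=\Omega(\min\{N,\epsilon^{-2}\})=\Omega(\alpha)$. ∎

## 4 Union of sketches

We now verify that a filter gives the sketch promised in Sect. 1.1. Order $\mathcal U$ by timestamp, breaking ties by value. For a set $R\subseteq\mathcal U$ of received elements define
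$$Sk(R)=\bigl\{e\in R:\ e\notin\mathrm{cl}(\{e'\in R:e'>e\})\bigr\}.$$
All aggregators share one filter and start from the empty sample.

**Procedure** *Process*$(K,e)$: return $Sk(K\cup\{e\})$.

**Procedure** *Union*$(K,K')$: return $Sk(K\cup K')$.

**Procedure** *Query*$(K,\tau)$: return $\mathrm{Dec}(\mathrm{cl}(\{(v,t)\in K:t\ge\tau\}))$.

**Lemma 9** *For every upward-closed set $H\subseteq\mathcal U$ we have $\mathrm{cl}(Sk(R)\cap H)=\mathrm{cl}(R\cap H)$. For all $R$ and $R'$, disjoint or not,*
$$Sk\bigl(Sk(R)\cup Sk(R')\bigr)=Sk\bigl(Sk(R)\cup R'\bigr)=Sk(R\cup R').$$

*Proof* For the first claim, scan $R$ from newest to oldest. An omitted element already lies in the closure of the elements scanned so far. By induction, the kept elements and the scanned elements always have the same closure.

For the second claim, let $Q$ be any set with $Sk(R)\cup Sk(R')\subseteq Q\subseteq R\cup R'$. By the first claim, $Q\cap H$ and $(R\cup R')\cap H$ have the same closure for every $H$. So an element of $Q$ is kept in $Q$ exactly when it is kept in $R\cup R'$. An element of $R\cup R'$ outside $Q$ was omitted in $R$ or in $R'$. By monotonicity, it is also omitted in the union. ∎

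Thus any sequence of insertions and unions, with any duplication, produces $Sk(R)$, where $R$ is the set of elements received. Together with Theorem 1, this gives the following.

**Corollary 2** *Under the hypotheses of Theorem 1, the aggregate has a lossless, order- and duplicate-insensitive window sketch for elements of $[n]\times[n]$. For each fixed set $R$ of at most $n$ elements, the sketch is a subset of $R$ of expected size $O(s^2\log^2n)$, and each query fails with probability at most $\delta+1/n$.*

## 5 Conclusions

A window sketch must tolerate arbitrary data just outside the window. If its answers are also independent of the arrival order, that data hides all but a few elements inside the window. Given polylogarithmically long timestamps, this lets us replace any such sketch by a sample of nearly quadratic expected size. For counting, the same mechanism gives the full trade-off between space and order sensitivity, up to logarithmic factors.

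Three questions about Theorem 1 remain open. Can the length be made nearly linear in $s$? Does $W=n^{O(1)}$ suffice? Can the expected size of the sample be replaced by a worst-case bound?
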